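\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{{\rm d}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\title[Precautionary Measures without a Model]{Precautionary Measures without a Model: Optimal Stopping of an Unknown L\'evy Process from Reshuffled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bank that wants to raise capital before it violates a requirement faces an optimal stopping problem, whose solution depends on the law of its net worth. We determine how much data can replace that law. We assume that a past record and the future are independent and are driven by the same unknown L\'evy process, or by i.i.d.\ shocks with the same unknown law. For every known path-dependent cost in $[0,1]$ over a finite horizon, $n\ge4$ recorded paths give a rule whose expected cost is within $\sqrt{8/(n-1)}$ of the optimum. This holds in every dimension and for every number of decision dates. We then treat the alarm problem of Egami and Yamazaki with discount rate $q>0$ and constant regret rate $\gamma$, in any dimension and for any open solvency region. For $0<\eps\le1$, a record of length $O(\eps^{-2}(1/\gamma+1/q))$ gives an expected cost within a factor $1+\eps$ of the optimum, however rare violation is. In continuous time both bounds hold in the limit of fine decision grids. Both orders are optimal. The rules solve the stopping problem for the record reshuffled without replacement; we do not claim that they are computationally efficient.
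\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Credit risk management; Optimal stopping; L\'evy processes; Historical simulation; Sample complexity\\
Mathematics Subject Classification (2020): Primary: 60G40 Secondary: 60G51, 62L15, 62C20}

\section{Introduction}

A bank with declining capital has to decide when to start rebuilding it. Waiting exposes it to a sudden loss that takes it through the regulatory minimum, while acting early has an opportunity cost. Egami and Yamazaki \cite{EY} turned this tradeoff into an optimal stopping problem. They solved it for double exponential jump diffusions and for spectrally negative L\'evy processes, and asked about asymptotically optimal solutions for wider classes.

Two obstacles separate such solutions from their use. The first is that the optimal alarm depends on the L\'evy measure, which the bank does not know. The second is that a balance sheet has many components and must satisfy several requirements at once. The alarm is then no longer described by a threshold, and estimating a L\'evy measure in high dimension appears to require an enormous amount of data.

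In this paper we show that the amount of data needed does not depend on the dimension, on the shape of the requirements, or on the rarity of violation. The reason is a general fact about optimal stopping. When the driving shocks are i.i.d., learning to stop a bounded cost takes, in the worst case and up to a constant, as many sample paths as estimating one probability.

\subsection{Problem}
Let $X$ be a L\'evy process in $\R^d$ started at a point $x$ of an open set $O$, the \emph{solvency region}. The \emph{violation time} is $\theta:=\inf\{t\ge0:X_t\notin O\}$. Given $q>0$, $\gamma>0$ and a continuous function $h:O\to[1,\bar h]$, an alarm at time $\tau$ costs
\begin{equation}\label{objective}
U(\tau):=\E\big[e^{-q\theta}1_{\{\tau\ge\theta,\,\theta<\infty\}}\big]+\gamma\,\E\Big[\int_{\tau\wedge\theta}^{\theta}e^{-qt}h(X_t)\,\diff t\Big].
\end{equation}
The two expectations are the \emph{violation risk} and the \emph{regret} of \cite{EY}, where $O=(0,\infty)$. Let $\phi(x)$ be the infimum of $U$ over all stopping times.

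The bank knows $x$, $O$, $q$, $\gamma$ and $h$, but not the law of $X$. It holds a \emph{record}, namely an independent copy of the increments of $X$ over a period of length $T_0$. A \emph{rule} is a stopping time that may use the record and independent randomization, and whose definition does not involve the law. Its cost is averaged over the record. We obtain three results.

\begin{enumerate}
\item \emph{General stopping} (Theorem \ref{thm:general}). Suppose that the cost of stopping at each of the dates $0,\dots,T$ is a known measurable function, with values in $[0,1]$, of the i.i.d.\ shocks seen so far. From $n\ge4$ recorded paths we construct a rule whose expected cost exceeds the optimum by at most $\sqrt{8/(n-1)}$.
\item \emph{The alarm problem} (Theorem \ref{thm:alarm} and Corollary \ref{cor:levy}). If $\eps:=\sqrt{7(1/\gamma+3\bar h/q)/T_0}<1/8$, there are rules $\hat\tau_\Delta$, acting on grids of mesh $\Delta$, such that for every L\'evy process
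\[
\limsup_{\Delta\downarrow0}U(\hat\tau_\Delta)\le(1+80\bar h\eps)\,\phi(x).
\]
The error is relative. This matters because $\phi(x)$ is very small for a healthy bank, whose record will typically contain no violation.
\item \emph{Lower bounds} (Proposition \ref{prop:lower}). The order in (1), and the order in (2) for $h\equiv1$, cannot be improved, even for compound Poisson processes on the line.
\end{enumerate}

The rules treat the record as a deck of cards. They solve the stopping problem in which the future is dealt from this deck \emph{without} replacement, and stop when stopping is within a fixed margin of being optimal. For the alarm we add a random clock. The usual plug-in method, which deals with replacement, does not satisfy (1); see Remark \ref{rem:bootstrap}.

These results concern data and not running time: a direct evaluation of our rules takes time exponential in the number of dates. Result (2) does not cover $q=0$, or functions $h$ that are unbounded or approach zero.

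\subsection{Literature review}
The closest result to (1) that we know is due to Jin, Kesselheim, Ma and Singla \cite{JKMS}, who improve on Guo et al.\ \cite{GHTZ}. They show that $O(\eps^{-2}\log^2(1/\delta))$ paths give an $\eps$-optimal rule with probability $1-\delta$, for any horizon, when the rewards themselves are independent and lie in $[0,1]$. Their rewards need not be identically distributed, so our theorem does not contain theirs. In their setting the continuation value at each date is a single number. In ours it is an arbitrary function of the past, as is needed to stop a random walk or a L\'evy process. See also Russo et al.\ \cite{RZZ} for i.i.d.\ rewards with discounting.

In continuous time, Christensen, Dexheimer and Strauch \cite{CDS} obtain minimax rates for learning a stopping threshold of a scalar ergodic diffusion. Christensen, Strauch and Trottner \cite{CST} learn a control boundary for a scalar L\'evy process from its overshoots. Both works use the known one-dimensional form of the solution. Henkes et al.\ \cite{HPZ} study data-driven capital buffers, a static decision, by large deviations. Kohler and Walk \cite{KW} construct stopping rules that are consistent for all stationary ergodic returns at a fixed horizon.

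For general problems, the bounds of Egloff \cite{Egloff} depend on the complexity and the approximation error of a chosen class of functions. Chen and Goldberg \cite{CG} assume a conditional simulator in place of independent shocks. Their algorithm is dimension-free and polynomial in the horizon for fixed accuracy, but exponential in the inverse accuracy. To our knowledge, a bound of order $n^{-1/2}$ that is uniform over costs, dimensions and horizons is new, as is the relative bound (2).

Several ingredients are borrowed. Summing one-step variances of a value function is standard in reinforcement learning \cite{AMK} and appears in \cite{JKMS}. Lemma \ref{lem:delay} adapts the a priori estimate for reflected backward equations \cite{EKPPQ}. Lemma \ref{lem:shuffle} uses the Hoeffding decomposition \cite{Hoeffding,ES}, with weights familiar from noise stability \cite{OD}. The clock in Section \ref{sec:alarm} follows the cost balancing idea of Levi et al.\ \cite{LPRS} and of Ma and Tzamos \cite{MT}, who obtain constant-factor guarantees from it.

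\subsection{Outline}
Section \ref{sec:model} introduces reshuffled averages and their key estimate. Section \ref{sec:general} treats bounded costs, including a constrained version. Section \ref{sec:alarm} treats the alarm problem, and Section \ref{sec:lower} gives the lower bounds. The longer proofs are in the appendix.

\section{Mathematical Model}\label{sec:model}

\subsection{Shocks and decks}
We work in discrete time, with bounds that do not depend on the length of a period. The future shocks $\xi_1,\xi_2,\dots$ and the recorded shocks $\eta_1,\eta_2,\dots$ are independent, with a common unknown law $\pi$ on a measurable space $\mathsf Z$. For a L\'evy process and a mesh $\Delta$, the $j$th shock is the path $(X_{(j-1)\Delta+s}-X_{(j-1)\Delta})_{0\le s\le\Delta}$. All functions below are measurable.

A \emph{deck} is a finite sequence $D=(z_1,\dots,z_m)$ in $\mathsf Z$. We write $D^{-i}$ for $D$ without its $i$th entry, and $\av_i$ for the average over $i=1,\dots,m$. For a bounded function $F$ on $\mathsf Z^r$ with $r\le m$, let $\langle F\rangle_D$ be the average of $F(z_{i_1},\dots,z_{i_r})$ over all $r$-tuples of \emph{distinct} indices. For $r\ge1$,
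\begin{equation}\label{deal}
\langle F\rangle_D=\av_i\,\langle F(z_i,\cdot)\rangle_{D^{-i}}.
\end{equation}

Let $E_1F$ be $F$ with its first argument integrated against $\pi$. Suppose that $D=(\eta_1,\dots,\eta_m)$, that a fresh shock $\xi$ occurs, and that we discard the last card. By exchangeability,
\begin{equation}\label{fresh}
\E\big[\langle F(\xi,\cdot)\rangle_{D^{-m}}\,\big|\,\text{symmetric functions of }D\big]=\langle E_1F\rangle_D .
\end{equation}
Thus $\langle F-E_1F\rangle_D$ is the amount by which a reshuffled average fails to be a martingale along the real path.

\subsection{An estimate for reshuffled averages}
Let $F=\sum_{A\subset\{1,\dots,r\}}F_A$ be the Hoeffding decomposition \cite{Hoeffding,ES}. Here $F_A$ depends only on the coordinates in $A$ and integrates to zero in each of them, so the terms are orthogonal in $L^2(\pi^r)$. Define
\[
\Sigma(F):=\sum_A2^{-|A|}\|F_A\|^2,\qquad I(F):=\sum_{A\ni1}2^{-|A|}\|F_A\|^2 .
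\]
Note that $(\int F)^2\le\Sigma(F)\le\|F\|^2$.

\begin{lemma}\label{lem:shuffle}
If $1\le r\le m/4$ and $D=(\eta_1,\dots,\eta_m)$, then
\begin{align}
\int\Sigma\big(F(z,\cdot)\big)\,\pi(\diff z)&=\Sigma(F)+I(F),\label{stab}\\
\E\big[\langle F-E_1F\rangle_D^2\big]&\le 2I(F)/m.\label{defect}
\end{align}
\end{lemma}

\begin{proof}
For $A\not\ni1$, the component of $F(z,\cdot)$ indexed by $A$ is $F_A+F_{A\cup\{1\}}(z,\cdot)$. Its squared norm integrates to $\|F_A\|^2+\|F_{A\cup\{1\}}\|^2$, which gives \eqref{stab}.

Next, $F-E_1F=\sum_{A\ni1}F_A$. If $|A|=j$, then $\langle F_A\rangle_D$ is the average of the symmetrization of $F_A$ over the $j$-element subsets of the deck. Terms belonging to different subsets, of equal or unequal size, are orthogonal. Hence $\E\langle F_A\rangle_D^2\le\binom mj^{-1}\|F_A\|^2$, and different values of $j$ contribute orthogonally. There are $\binom{r-1}{j-1}$ sets $A\ni1$ of size $j$, so the Cauchy--Schwarz inequality gives
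\[
\E\big[\langle F-E_1F\rangle_D^2\big]\le\sum_{j=1}^r\frac{\binom{r-1}{j-1}}{\binom mj}\sum_{A\ni1,\,|A|=j}\|F_A\|^2 .
\]
The ratio of binomial coefficients is at most $(j/m)(r/m)^{j-1}\le j4^{1-j}/m\le2^{1-j}/m$.
\end{proof}

The right-hand side of \eqref{defect} is a multiple of the increment in \eqref{stab}. The errors at successive dates will therefore telescope, and no union bound over dates or states is needed.

\section{General Bounded Costs}\label{sec:general}

Fix a horizon $T\ge1$ and known costs $c_t:\mathsf Z^t\to[0,1]$, $0\le t\le T$. With $Y_t:=(\xi_1,\dots,\xi_t)$, we minimize $\E\,c_\tau(Y_\tau)$ over stopping times $\tau\le T$. Write $Pw(y):=\int w(y,z)\pi(\diff z)$. The value functions satisfy $V_T=c_T$ and $V_t=\min(c_t,PV_{t+1})$. Set
\[
u_t:=c_t-V_t\ge0,\qquad\mu_t:=PV_{t+1}-V_t\ge0,\qquad\text{so that }u_t\mu_t=0 .
\]
We omit the argument $Y_t$ when no confusion can arise. Since $V_t-\sum_{s<t}\mu_s$ is a martingale, every rule $\tau$ satisfies
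\begin{equation}\label{loss}
\E\,c_\tau-V_0=\E\,u_\tau+\E\sum_{t<\tau}\mu_t .
\end{equation}
The first term is the loss from stopping too early, and the second is the loss from stopping too late.

\subsection{The rule}
The record consists of $n\ge4$ paths, that is, of $N=nT$ shocks. For a deck $D=(z_i)$ of size $N-t$, define $\hat V_T(y;D):=c_T(y)$ and
\[
\hat V_t(y;D):=\min\Big(c_t(y),\ \av_i\,\hat V_{t+1}\big((y,z_i);D^{-i}\big)\Big),\qquad t<T .
\]
This function is symmetric in the entries of $D$. At date $t$ we use the deck $D_t:=(\eta_1,\dots,\eta_{N-t})$, and write $\hat V_t:=\hat V_t(Y_t;D_t)$ and $\hat u_t:=c_t-\hat V_t$. The rule is
\begin{equation}\label{rule}
\hat\tau:=\min\{t:\hat u_t\le a\},\qquad a:=\frac1{\sqrt{2(n-1)}} .
\end{equation}
Let $\HH_t$ consist of the events that are determined by $Y_t$ and the record and are invariant under permutations of $D_t$. Then $(\HH_t)$ is a filtration, and $\hat\tau\le T$ is a stopping time for it.

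\subsection{Verification of near optimality}
We bound the two terms of \eqref{loss} in turn.

\begin{lemma}[stopping too late]\label{lem:delay}
We have $\E(\hat V_0-V_0)^2+2\,\E\sum_{t<T}\mu_t\hat u_t\le1/(n-1)$.
\end{lemma}

\begin{proof}
Put $d_t(y;D):=\hat V_t(y;D)-V_t(y)$ and $d_t:=d_t(Y_t;D_t)=u_t-\hat u_t$. Let
\[
\hat\mu_t:=\av_i\hat V_{t+1}\big((Y_t,\eta_i);D_t^{-i}\big)-\hat V_t\ge0,\qquad
\omega_t:=\av_iV_{t+1}(Y_t,\eta_i)-PV_{t+1}(Y_t).
\]
Then $\hat u_t\hat\mu_t=0$ and
\begin{equation}\label{onestep}
d_t+\hat\mu_t-\mu_t=\av_i\,d_{t+1}\big((Y_t,\eta_i);D_t^{-i}\big)+\omega_t .
\end{equation}
Because $d_t(\hat\mu_t-\mu_t)=u_t\hat\mu_t+\hat u_t\mu_t$, the square of the left-hand side is at least $d_t^2+2\mu_t\hat u_t$. Each term in the average on the right has the law of $d_{t+1}$. Hence, with $L^2(\p)$ norms,
\[
\|d_t\|^2+2\,\E\mu_t\hat u_t\le(\|d_{t+1}\|+\|\omega_t\|)^2 .
\]
Backward induction from $d_T=0$ gives $\|d_t\|^2+2\sum_{s\ge t}\E\mu_s\hat u_s\le(\sum_{s\ge t}\|\omega_s\|)^2$.

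Since $Y_t$ is independent of $D_t$ and $0\le V_t\le PV_{t+1}$,
\[
(N-t)\|\omega_t\|^2=\E V_{t+1}^2-\E(PV_{t+1})^2\le\E V_{t+1}^2-\E V_t^2 .
\]
These terms sum to at most one. By the Cauchy--Schwarz inequality, $(\sum_t\|\omega_t\|)^2\le\sum_{t<T}(N-t)^{-1}\le1/(n-1)$.
\end{proof}

\begin{lemma}[stopping too early]\label{lem:early}
Every $(\HH_t)$-stopping time $\tau\le T$ satisfies $\E(\hat V_\tau-V_\tau)^+\le\sqrt{2/(n-1)}$.
\end{lemma}

\begin{proof}
Let $F_t(y;\cdot)$, a function on $\mathsf Z^{T-t}$, be the cost realized by the optimal stopping time started at $(t,y)$. That is, $F_t(y;\cdot):=c_t(y)$ if $u_t(y)=0$, and otherwise $F_t(y;z,\cdot):=F_{t+1}((y,z);\cdot)$. Its mean is $V_t(y)$. By \eqref{deal} and induction, $\hat V_t(y;D)\le\langle F_t(y;\cdot)\rangle_D$. Writing $F_t$ for $F_t(Y_t;\cdot)$, it is therefore enough to bound
\[
e_t:=\langle F_t\rangle_{D_t}-V_t
\]
at time $\tau$. Put $\zeta_t:=\langle F_t-E_1F_t\rangle_{D_t}$. On $\{u_t=0\}$ both $e_t$ and $\zeta_t$ vanish, and on $\{u_t>0\}$ we have $V_t=PV_{t+1}$. So \eqref{fresh} gives
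\[
e_t=\zeta_t+1_{\{u_t>0\}}\E[e_{t+1}\mid\HH_t],\qquad e_T=0 .
\]
Consequently $|e_t|\le\E[\sum_{s\ge t}|\zeta_s|\mid\HH_t]$ for every $t$, and $\E|e_\tau|\le\sum_{t<T}\E|\zeta_t|$.

We claim that
\begin{equation}\label{telescope}
\Sigma(F_t)+I(F_t)\le\E[\Sigma(F_{t+1})\mid Y_t].
\end{equation}
On $\{u_t>0\}$ this is \eqref{stab}. On $\{u_t=0\}$ the left-hand side is $V_t^2\le(PV_{t+1})^2\le P(V_{t+1}^2)$, and $V_{t+1}^2\le\Sigma(F_{t+1})$. Summing \eqref{telescope} gives $\sum_t\E I(F_t)\le1$. Therefore, by \eqref{defect} and the Cauchy--Schwarz inequality,
\[
\sum_{t<T}\E|\zeta_t|\le\sum_{t<T}\Big(\frac{2\,\E I(F_t)}{N-t}\Big)^{1/2}\le\Big(\frac2{n-1}\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
For every law $\pi$, every horizon $T$, all costs $c_t$ with values in $[0,1]$ and every $n\ge4$, the rule \eqref{rule} satisfies
\[
\E\,c_{\hat\tau}-V_0\le\sqrt{\frac8{n-1}} .
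\]
Moreover $\E(\hat V_0-V_0)^2\le1/(n-1)$.
\end{theorem}

\begin{proof}
At $\hat\tau$ we have $u=\hat u+\hat V-V\le a+(\hat V-V)^+$. Before $\hat\tau$ we have $\mu_t\le\mu_t\hat u_t/a$. By \eqref{loss} and the two lemmas, the loss is at most
\[
a+\sqrt{\frac2{n-1}}+\frac1{2a(n-1)}=\sqrt{\frac8{n-1}} .
\]
The second claim is contained in Lemma \ref{lem:delay}.
\end{proof}

\begin{remark}[continuous time]
Let $X$ be a L\'evy process in $\R^d$, of which $n$ paths on $[0,1]$ are recorded. Let the cost at time $t\le1$ be a known functional of $(X_s)_{s\le t}$, with values in $[0,1]$ and right-continuous in $t$. Rounding stopping times upward shows that the optimal value on the grid of mesh $1/T$ converges to the optimal value in continuous time. Hence the loss of \eqref{rule} relative to the latter has limit superior at most $\sqrt{8/(n-1)}$ as $T\to\infty$.
\end{remark}

\begin{remark}[dealing with replacement fails]\label{rem:bootstrap}
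Let $c_0=1/2$, let $c_t=1$ for $0<t<T$, and let $c_T$ be the indicator that two shocks coincide. If $\pi$ is a continuous law on $\R$, then $V_0=0$. Under the empirical law of the record, all shocks differ with probability at most $e^{-(T-1)/(2n)}$. For $T>2n$ this is below $1/2$. The rule that is optimal for the empirical law then stops at once and loses $1/2$.
\end{remark}

\subsection{High confidence and the variational version}
Egami and Yamazaki also propose minimizing the regret subject to a bound on the violation risk. Over a finite horizon and without discounting, this is part (2) below with $c'_t=1_{\{\theta\le t\}}$ and $c_t=1-(t\wedge\theta)/T$. Indeed, $\E c_\tau$ differs from $\E(\theta\wedge T-\tau)^+/T$ by a constant.

\begin{corollary}\label{cor:pac}
There is an absolute constant $C$ such that, for $\eps,\delta\in(0,1/2)$, each of the following holds with probability at least $1-\delta$ over the record. Costs of rules are here conditional on the record.
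\begin{enumerate}
\item A rule built from $C\eps^{-2}\log(1/\delta)$ paths has expected cost at most $V_0+\eps$.
\item Let $c'_t\in[0,1]$ be a second known cost, and suppose that some randomized stopping time satisfies $\E c'_\tau\le\alpha$. Let $V(\alpha)$ be the infimum of $\E c_\tau$ over such times. A randomized rule built from $C\eps^{-2}\log(1/(\eps\delta))$ paths has expected $c'$-cost at most $\alpha+\eps$ and expected $c$-cost at most $V(\alpha)+\eps$.
\end{enumerate}
\end{corollary}

\section{The Alarm Problem}\label{sec:alarm}

An additive error says little when the optimal cost is tiny. In this section we obtain a relative error over an infinite horizon. The proofs of the lemmas and of the corollary are in the appendix.

\subsection{The problem in discrete time}
Let $O$ be any measurable space of solvent states, and let $\partial$ be an absorbing state that stands for violation. The state evolves by $Y_0=x\in O$ and $Y_{t+1}=f(Y_t,\xi_{t+1})$, where $f$ is known. Let $\theta$ be the hitting time of $\partial$. Given $\beta\in(0,1)$, $\gamma>0$ and $h:O\to[1,\bar h]$, put $g:=\gamma h$ and
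\begin{equation}\label{discrete}
U(\tau):=\E\big[\beta^{\theta-1}1_{\{\tau\ge\theta,\,\theta<\infty\}}\big]+\E\sum_{\tau\le t<\theta}\beta^tg(Y_t).
\end{equation}
Functions of the state vanish at $\partial$, terms containing $\beta^\infty$ are zero, and $0/0:=0$. For $y\in O$, let $\chi(y,z)$ be the indicator of $f(y,z)=\partial$, and set
\[
\lambda(y):=\int\chi(y,z)\pi(\diff z),\qquad Qw(y):=\beta\int w(f(y,z))\pi(\diff z),\qquad\RR:=\sum_{t\ge0}Q^t .
\]
The discounted lifetime is $L:=\RR1_O$, and the cost of an immediate alarm is $G:=\RR g$. They satisfy
\begin{equation}\label{GL}
\gamma L\le G\le\bar h\gamma L\le\bar G:=\gamma\bar h/(1-\beta).
\end{equation}

The optimal cost solves the Bellman equation $\phi=\min(G,\lambda+Q\phi)$. Therefore $u:=G-\phi$ equals $(g-\lambda+Qu)^+$. Define
\[
\mu:=(g-\lambda+Qu)^-,\qquad\nu:=\lambda-\mu=g+Qu-u=\phi-Q\phi .
\]
Where $u>0$ we have $\mu=0$ and $\nu=\lambda$. On the stopping region $S:=\{y\in O:u(y)=0\}$ we have $\nu\ge\gamma$ and $\phi=G$. In particular $\RR\nu=\phi$, and both $\beta^t\phi(Y_t)$ and $\beta^tG(Y_t)$ are supermartingales. Subtracting $\phi(x)=\E[\sum_{t<\tau}\beta^t\nu(Y_t)+\beta^\tau\phi(Y_\tau)]$ from $U(\tau)=\E[\sum_{t<\tau}\beta^t\lambda(Y_t)+\beta^\tau G(Y_\tau)]$ gives
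\begin{equation}\label{loss2}
U(\tau)-\phi(x)=\E\big[\beta^\tau u(Y_\tau)\big]+\E\sum_{t<\tau}\beta^t\mu(Y_t).
\end{equation}

\subsection{The alarm}
The record consists of $7N$ shocks. Throughout this section we assume
\begin{equation}\label{eps}
\eps:=\Big(\frac1N\Big(\frac1\gamma+\frac{3\bar h}{1-\beta}\Big)\Big)^{1/2}=\Big(\frac{1+3\bar G}{\gamma N}\Big)^{1/2}\le\frac18 .
\end{equation}
The alarm combines a test, which uses $4N$ shocks, with a clock, which uses three further blocks of $N$ shocks.

\emph{The test.} Set $\hat G_0=\hat u_0=0$. For $1\le r\le N$, $y\in O$ and a deck $D=(z_i)$ of size $3N+r$, define
\begin{align*}
\hat G_r(y;D)&:=g(y)+\beta\av_i\hat G_{r-1}\big(f(y,z_i);D^{-i}\big),\\
\hat u_r(y;D)&:=\Big(g(y)+\av_i\big[\beta\hat u_{r-1}\big(f(y,z_i);D^{-i}\big)-\chi(y,z_i)\big]\Big)^+ .
\end{align*}
When the deck is omitted, it is $D^r:=(\eta_1,\dots,\eta_{3N+r})$. Let $\hat\lambda_r(y)$ be the average of $\chi(y,\cdot)$ over $D^r$. Draw $r_0$ uniformly from $\{1,\dots,N\}$ and count down cyclically: $r_{t+1}=r_t-1$ if $r_t>1$, and $r_{t+1}=N$ otherwise. The test \emph{passes} at date $t$ if
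\[
\hat u_{r_t}(Y_t)\le\eps\,\hat G_{r_t}(Y_t).
\]

\emph{The clock.} Let $\tilde\lambda(y)$ be the average of $\chi(y,\cdot)$ over the first block. Mark each shock of the other two blocks independently with probability $1-\beta$. For $y\in O$, run the dynamics from $y$ through each of these two blocks, starting a new run at $y$ after every violation and after every marked shock. Let $K(y)$ be the total number of runs, including unfinished ones. At date $t$, using a fresh uniform variable, the clock \emph{rings} with probability
\[
1-\exp\Big(-\frac{\tilde\lambda(Y_t)K(Y_t)}{\eps\gamma N}\Big).
\]

The alarm $\hat\tau$ is the first date $t<\theta$ at which the clock rings and the test passes, and $\hat\tau:=\theta$ if there is none. The clock rings at a rate of order $\lambda/(\eps G)$. It consults the test rarely in safe states, which keeps the cost of false alarms proportional to $\phi(x)$.

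\subsection{Verification of near optimality}
We first need three estimates. The first concerns the clock. The other two are weighted versions of Lemmas \ref{lem:delay} and \ref{lem:early}.

\begin{lemma}\label{lem:clock}
For $y\in O$, the variable $W(y):=K(y)L(y)/N$ satisfies $\E W(y)\le4$ and $\E e^{-sW(y)}\le\psi(s):=\min(1,s^{-2})$ for $s\ge0$.
\end{lemma}

\begin{lemma}\label{lem:energy}
With $b:=\mu/\lambda\in[0,1]$, we have
\[
\E\sum_{t\ge0}\beta^t\,\frac{b\,\hat\lambda_{r_t}\hat u_{r_t}}{\hat G_{r_t}}(Y_t)\le\frac{\eps^2}6\,\phi(x).
\]
\end{lemma}

For the third estimate, set $F^u_0=F^G_0=0$ and define functions on $\mathsf Z^r$ by
\begin{align*}
F^u_r(y;z,\cdot)&:=1_{\{u(y)>0\}}\big[g(y)-\chi(y,z)+\beta F^u_{r-1}(f(y,z);\cdot)\big],\\
F^G_r(y;z,\cdot)&:=g(y)+\beta F^G_{r-1}(f(y,z);\cdot).
\end{align*}
Let $e^u_r(y)$ be $\langle F^u_r(y;\cdot)\rangle_{D^r}$ minus its mean, and define $e^G_r(y)$ likewise.

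\begin{lemma}\label{lem:replay}
Start $Y$ at $y\in O$ and fix $1\le r\le N$. For $t\le r$, let $\HH_t$ consist of the events that are determined by $\xi_1,\dots,\xi_t$, the record and the randomization of the clock, and are invariant under permutations of $D^{r-t}$. For $e=e^u$ or $e=e^G$, and every $(\HH_t)$-stopping time $\sigma\le r$,
\[
\E\Big[\beta^\sigma\frac{e_{r-\sigma}(Y_\sigma)^2}{G(Y_\sigma)}\Big]\le\frac23\eps^2G(y)
\qquad\text{and}\qquad
\E\big[\beta^\sigma|e_{r-\sigma}(Y_\sigma)|\big]\le\sqrt{\tfrac23}\,\eps\,G(y).
\]
\end{lemma}

These estimates control the two terms of \eqref{loss2}.

\begin{lemma}[stopping too late]\label{lem:late2}
We have $\E\sum_{t<\hat\tau}\beta^t\mu(Y_t)\le5\eps\phi(x)$.
\end{lemma}

\begin{lemma}[stopping too early]\label{lem:early2}
We have $\E[\beta^{\hat\tau}u(Y_{\hat\tau})]\le(68\bar h+4)\eps\phi(x)$.
\end{lemma}

Adding the last two bounds in \eqref{loss2} proves the following.

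\begin{theorem}\label{thm:alarm}
Suppose that $1\le h\le\bar h$ and that \eqref{eps} holds. For every shock law $\pi$, all dynamics $f$ and every $x\in O$, the alarm built from $7N$ recorded shocks satisfies
\[
U(\hat\tau)\le(1+80\bar h\eps)\,\phi(x).
\]
\end{theorem}

\subsection{L\'evy processes}
When the period is shortened, $N$, $1/\gamma$ and $1/(1-\beta)$ grow at the same rate. The bound therefore survives in continuous time.

\begin{corollary}\label{cor:levy}
Consider the problem \eqref{objective}, with $O\subset\R^d$ open, $q>0$, and $h:O\to[1,\bar h]$ continuous. Suppose that $\eps:=\sqrt{7(1/\gamma+3\bar h/q)/T_0}<1/8$. Then there are rules $\hat\tau_\Delta$, built from a record of length $T_0$, such that
\[
\limsup_{\Delta\downarrow0}U(\hat\tau_\Delta)\le(1+80\bar h\eps)\,\phi(x)
\]
for every L\'evy process and every $x\in O$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

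We conclude by showing that the simplest jump models already need records of the same order.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item For all $n,T\ge1$ there are costs $c_t\in[0,1]$ such that every rule using $n$ paths loses at least $1/(60\sqrt n)$ for some Poisson law of the shocks.
\item In \eqref{objective}, let $O=(0,\infty)$, $x>0$, $h\equiv1$ and $T_0\ge\max(1/\gamma,1/q)$. For every rule $\tau$ there is a compound Poisson process for which $\phi(x)>0$ and
\[
U(\tau)\ge\Big(1+\frac1{60}\sqrt{\frac{\max(1/\gamma,1/q)}{T_0}}\Big)\phi(x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Consider Poisson processes with rates $\kappa(1\pm\delta)$ observed for a time $t$, where $\delta=1/(2\sqrt{\kappa t})\le1/2$. Their Hellinger affinity is $\exp(-\kappa t(1-\sqrt{1-\delta^2}))\ge e^{-1/4}$. By Le Cam's inequality \cite[Lemma 2.3]{Tsy}, the two error probabilities of any test sum to at least half the squared affinity. So every statistic $\Psi\in[0,1]$ satisfies, for either labelling of the two laws,
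\begin{equation}\label{lecam}
\E_1\Psi+\E_2(1-\Psi)\ge\tfrac12e^{-1/2}>0.3 .
\end{equation}

(1) Let the shocks be the increments over periods of length $1/T$ of a Poisson process of rate $1\pm\delta$, with $\delta=1/(2\sqrt n)$. Let $c_0=e^{-1}$, let $c_t=1$ for $0<t<T$, and let $c_T$ be the indicator that no jump occurs. Stopping at $0$ under the higher rate loses at least $\delta/4$, and so does continuing under the lower rate. By \eqref{lecam}, one of the two losses is at least $0.3\delta/8>1/(60\sqrt n)$.

(2) Let $X$ jump by $-x$ at rate $\lambda$ and by $M$ at rate $p$. Put $\alpha:=\lambda+p+q$ and $\gamma':=\gamma(1+p/q)$. As $M\to\infty$, an upward jump postpones violation indefinitely. So an immediate alarm costs $\gamma'/\alpha+o(1)$, and never sounding the alarm costs $\lambda/\alpha+o(1)$. Let $s$ be the time at which the rule would sound if no jump occurred; it depends only on the record and the randomization. Then
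\[
U(\tau)\ge\alpha^{-1}\E\big[\lambda(1-e^{-\alpha s})+\gamma'e^{-\alpha s}\big]-o(1),
\]
uniformly over rules. In particular $\phi(x)\to\min(\lambda,\gamma')/\alpha$, and
\[
\frac{U(\tau)}{\phi(x)}-1\ge\frac{\E\big[(\lambda-\gamma')^+(1-e^{-\alpha s})+(\gamma'-\lambda)^+e^{-\alpha s}\big]}{\min(\lambda,\gamma')}-o(1).
\]

Let $\delta:=\frac12\sqrt{\max(1/\gamma,1/q)/T_0}$. If $\gamma\le q$, take $p=0$ and $\lambda=\gamma(1\pm\delta)$. If $\gamma>q$, take $\lambda=2\gamma$ and $p=q(1\mp\delta)$. Label the two models so that $\lambda>\gamma'$ in the first. In both models $|\lambda-\gamma'|/\min(\lambda,\gamma')\ge\delta/2$. Moreover $\alpha_1\ge\alpha_2/2$, so $1-e^{-\alpha_1s}\ge\Psi/2$ for $\Psi:=1-e^{-\alpha_2s}$. By \eqref{lecam}, the two relative losses sum to at least $0.3\delta/4-o(1)$. For large $M$ one of them exceeds $\delta/30$.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Corollary \ref{cor:pac}}
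Put $\eps':=\eps/4$. The conditional loss of a rule is nonnegative. By Theorem \ref{thm:general} and Markov's inequality, a batch of $O(\eps^{-2})$ paths therefore gives an $\eps'$-optimal rule with probability at least $1/2$.

For (1), build rules from $\lceil\log_2(2/\delta)\rceil$ independent batches. One of them is $\eps'$-optimal with probability at least $1-\delta/2$. By Hoeffding's inequality, $O(\eps^{-2}\log(1/\delta))$ further paths estimate all their costs to within $\eps'$, with probability at least $1-\delta/2$. Choose the rule with the smallest estimate.

For (2), take a grid of mesh at most $\eps'$ in $[0,1]$, with $O(1/\eps)$ points. For each $w$ in the grid, build rules for the cost $wc'+(1-w)c$ from the same $O(\log(1/(\eps\delta)))$ batches. Estimate both costs of every rule on $O(\eps^{-2}\log(1/(\eps\delta)))$ further paths. With probability at least $1-\delta$, every grid point has an $\eps'$-optimal rule and all estimates are within $\eps'$.

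Let $\mathcal K\subset[0,1]^2$ be the convex hull of the true cost pairs of these rules, and let $p$ be the cost pair of any randomized stopping time. For every $w\in[0,1]$, the minimum of $wk_1+(1-w)k_2$ over $k\in\mathcal K$ is at most $wp_1+(1-w)p_2+2\eps'$. By the separation theorem, some $k\in\mathcal K$ satisfies $k\le p+(2\eps',2\eps')$. Hence it suffices to choose the mixture with the smallest estimated $c$-cost among those with estimated $c'$-cost at most $\alpha+3\eps'$. \qed

\subsection{Proof of Lemma \ref{lem:clock}}
Extend one marked block to an infinite sequence. The run lengths $\ell_1,\ell_2,\dots$ are i.i.d.\ with $\p(\ell_1>t)=\beta^t\p^y(\theta>t)$, and so have mean $L=L(y)$. The number of runs in the block is $J=\min\{j:\ell_1+\dots+\ell_j\ge N\}$.

The $J$th run ends no later than the first marked shock with index at least $N$. By Wald's identity and \eqref{eps}, $L\,\E J\le N+1/(1-\beta)\le2N$. By Markov's inequality,
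\[
\p(JL/N\le v)=\p\big(\ell_1+\dots+\ell_{\lfloor vN/L\rfloor}\ge N\big)\le v,\qquad v>0,
\]
so that $\E e^{-sJL/N}\le1/s$. Finally, $W(y)$ is the sum of two independent copies of $JL/N$. \qed

\subsection{Proof of Lemma \ref{lem:energy}}
For $y\in O$ let $Z(y,z):=\beta u(f(y,z))-(1-b(y))\chi(y,z)$. Its mean under $\pi$ is $Qu-\nu=u-g$. Its two terms are never both nonzero, so its second moment is at most $Q(u^2)+\nu$. Its variance $v(y)$ therefore satisfies
\[
v\le Q(u^2)-u^2+\nu+2\bar Gg,\qquad\text{whence}\qquad\RR v\le\phi+2\bar GG\le(1+2\bar G)G .
\]

Fix $y\in O$ and $r\ge1$. Let $d_r:=(\hat u_r-u)^+$, and note that $0\le d_r\le\hat u_r\le\hat G_r\le\bar G$. Let $\omega$ be the average of $Z(y,\cdot)$ over $D^r$ minus its mean, so that $\E\omega^2\le v/(3N)$. Inside $\av_i$, functions with index $r-1$ are evaluated at $(f(y,\eta_i);(D^r)^{-i})$. If $d_r>0$, then $\hat u_r>0$, and its definition gives
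\[
d_r+b\hat\lambda_r\le\omega+\beta\av_id_{r-1}.
\]
Also $b\hat u_r=bd_r$, because $b>0$ implies $u=0$. So, whether or not $d_r>0$,
\[
d_r^2+2b\hat\lambda_r\hat u_r\le(\omega+\beta\av_id_{r-1})^2 .
\]
Divide by $\hat G_r=g+\beta\av_i\hat G_{r-1}$. The Cauchy--Schwarz inequality gives
\[
\frac{d_r^2+2b\hat\lambda_r\hat u_r}{\hat G_r}\le\frac{\omega^2}g+\beta\av_i\frac{d_{r-1}^2}{\hat G_{r-1}} .
\]
Put $w_r(y):=\E[d_r^2/\hat G_r]$ and $k_r(y):=\E[b\hat\lambda_r\hat u_r/\hat G_r]$. Since $\eta_i$ is independent of the other cards,
\[
w_r+2k_r\le\frac v{3N\gamma}+Qw_{r-1}.
\]
Because $w_0=0\le w_N$, this inequality can be iterated along the cyclic sequence $(r_t)$. The $w_r$ are bounded and nonnegative, so for every value of $r_0$
\[
2\sum_{t\ge0}Q^tk_{r_t}\le\frac{\RR v}{3N\gamma}\le\frac{\eps^2}3\,G .
\]
The $k_r$ vanish outside $S$. Apply the last bound from the entrance time $\tau^*$ of $S$, and use $\E[\beta^{\tau^*}G(Y_{\tau^*})]=\E[\beta^{\tau^*}\phi(Y_{\tau^*})]\le\phi(x)$. As $Y$, $r_0$ and the record are independent, the lemma follows. \qed

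\subsection{Proof of Lemma \ref{lem:replay}}
Write $F$ for $F^u$ or $F^G$. Both have the form $F_r(y;z,\cdot)=1_C(y)[c(y,z)+\beta F_{r-1}(f(y,z);\cdot)]$, with $(C,c)=(\{u>0\},g-\chi)$ or $(O,g)$. Let $m_r(y)\le\bar G$ be the mean of $F_r(y;\cdot)$, and let $\Sigma_r(y)$ and $I_r(y)$ be the values of $\Sigma$ and $I$ at this function. By \eqref{stab},
\[
\Sigma_r(y)+I_r(y)=1_C(y)\int\Big[c^2+2c\beta\,m_{r-1}(f(y,z))+\beta^2\Sigma_{r-1}(f(y,z))\Big]\pi(\diff z).
\]
Where $\chi=0$, the first two terms are at most $3\bar Gg$. Where $\chi=1$, they are at most $g^2+1$ for $F^u$ and $g^2$ for $F^G$. Since $\lambda=\nu$ on $\{u>0\}$, in both cases $\Sigma_r+I_r\le\nu+3\bar Gg+Q\Sigma_{r-1}$. Iterating down to $\Sigma_0=0$ gives
\begin{equation}\label{influence}
\sum_{t<r}Q^tI_{r-t}\le\phi+3\bar GG\le(1+3\bar G)G .
\end{equation}

For $t<r$, let $\zeta_t:=\langle F_{r-t}(Y_t;\cdot)-E_1F_{r-t}(Y_t;\cdot)\rangle_{D^{r-t}}$. By \eqref{fresh},
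\[
e_{r-t}(Y_t)=\zeta_t+1_C(Y_t)\,\beta\,\E[e_{r-t-1}(Y_{t+1})\mid\HH_t],\qquad e_0=0 .
\]
Hence $\beta^\sigma|e_{r-\sigma}(Y_\sigma)|\le\E[\sum_{\sigma\le t<r}\beta^t|\zeta_t|\mid\HH_\sigma]$. Since $\zeta_t=0$ from $\theta$ on, the Cauchy--Schwarz inequality gives
\[
\beta^\sigma e_{r-\sigma}(Y_\sigma)^2\le L(Y_\sigma)\,\E\Big[\sum_{t<r}\beta^t\zeta_t^2\,\Big|\,\HH_\sigma\Big].
\]
The deck $D^{r-t}$ has at least $\max(3N,4(r-t))$ cards, so \eqref{defect} applies. Together with $L\le G/\gamma$ and \eqref{influence}, it bounds the first expectation in the lemma by
\[
\frac2{3N\gamma}(1+3\bar G)G(y)=\frac23\eps^2G(y).
\]
The second bound follows from the Cauchy--Schwarz inequality and $\E[\beta^\sigma G(Y_\sigma)]\le G(y)$. \qed

\subsection{Proof of Lemma \ref{lem:late2}}
Only dates with $Y_t\in S$ contribute, and there $\mu=b\lambda\le\lambda$. We divide these dates into three groups.

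(i) \emph{Either $\hat\lambda_{r_t}$ or $\tilde\lambda$ is below $\lambda/2$ at $Y_t$.} By Chebyshev's inequality, $\lambda(y)$ times the probability of this event at $y$ is at most $4/(3N)+4/N$. On $S$ we have $1/N\le\eps^2\gamma\le\eps^2\nu$. These dates therefore contribute at most $\frac{16}3\eps^2\RR\nu(x)\le\frac23\eps\phi(x)$.

(ii) \emph{We have $\hat\lambda_{r_t}\ge\lambda/2$ at $Y_t$, and the test fails.} Then $\mu\le2b\hat\lambda_{r_t}\hat u_{r_t}/(\eps\hat G_{r_t})$. By Lemma \ref{lem:energy}, these dates contribute at most $\frac13\eps\phi(x)$.

(iii) \emph{We have $\tilde\lambda\ge\lambda/2$ at $Y_t$, and the test passes.} Let $B_t$ be this event intersected with $\{Y_t\in S\}$, and put
\[
a_t:=1_{B_t}\frac{\lambda(Y_t)}{2\eps G(Y_t)},\qquad\Lambda_t:=\sum_{s\le t}a_s .
\]
By \eqref{GL}, on $B_t$ the clock stays silent with probability at most $\exp(-a_tW(Y_t))$, and a ring triggers the alarm. Let $\mathcal G$ be generated by $Y$, $r_0$ and the shocks used for the test and for $\tilde\lambda$. The $a_t$ are $\mathcal G$-measurable, and $W$ is independent of $\mathcal G$. By convexity of the exponential and Lemma \ref{lem:clock}, on $B_t$
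\[
\p(\hat\tau>t\mid\mathcal G)\le\E\Big[e^{-\sum_{s\le t}a_sW(Y_s)}\,\Big|\,\mathcal G\Big]\le\sum_{s\le t}\frac{a_s}{\Lambda_t}\,\E\big[e^{-\Lambda_tW(Y_s)}\mid\mathcal G\big]\le\psi(\Lambda_t).
\]
Let $\sigma_v:=\min\{t:\Lambda_t>v\}$, a stopping time once the record and $r_0$ are given. Since $G=\phi$ on $S$ and $\psi$ is nonincreasing, these dates contribute at most
\[
2\eps\,\E\sum_t\beta^t\phi(Y_t)\,a_t\psi(\Lambda_t)\le2\eps\int_0^\infty\psi(v)\,\E\big[\beta^{\sigma_v}\phi(Y_{\sigma_v})\big]\diff v\le4\eps\phi(x).
\]
The three contributions sum to at most $5\eps\phi(x)$. \qed

\subsection{Proof of Lemma \ref{lem:early2}}
By \eqref{deal} and induction, $\hat G_r=\langle F^G_r\rangle_{D^r}$ and $\hat u_r\ge\langle F^u_r\rangle_{D^r}$. Also by induction, the mean of $F^G_r$ is at most $G$, and the mean of $F^u_r$ is at least $u-Q^ru\ge u-Q^rG$. Hence, at any state,
\begin{equation}\label{pass}
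\hat u_r\le\eps\hat G_r\quad\Longrightarrow\quad u\le Q^rG+\eps G+|e^u_r|+\eps|e^G_r| .
\end{equation}
By \eqref{GL} and \eqref{eps},
\begin{equation}\label{truncation}
\frac1N\sum_{r=1}^NQ^rG\le\frac{\bar GL}N\le\frac{\eps^2}3\,G .
\end{equation}
Let $\rho:=\min\{t:u(Y_t)\le G(Y_t)/2\}\le\theta$. This time depends only on the future shocks.

\emph{Alarms before $\rho$.} Suppose that $Y_t=y$ with $u(y)>G(y)/2$. Since $\eps\le1/8$, \eqref{pass} shows that the test can pass only if $Q^{r_t}G>G/8$ or $|e^u_{r_t}|+\eps|e^G_{r_t}|>G/4$ at $y$. The index $r_t$ is uniform. By \eqref{truncation} and Lemma \ref{lem:replay} with $\sigma=0$, the test passes with probability at most
\[
\tfrac83\eps^2+16\big(\tfrac98\big)^2\tfrac23\eps^2\le17\eps^2 .
\]
Given $Y_t=y$, the clock is independent of the test. By \eqref{GL} and Lemma \ref{lem:clock}, it rings with probability at most $4\bar h\lambda(y)/(\eps G(y))$. Since $u\le G$ and $\lambda(y)=\nu(y)$,
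\[
\E\big[\beta^{\hat\tau}u(Y_{\hat\tau})1_{\{\hat\tau<\rho\}}\big]\le68\bar h\eps\,\RR\nu(x)=68\bar h\eps\,\phi(x).
\]

\emph{Alarms from $\rho$ on.} Condition on the shocks up to $\rho<\infty$ and on $r_0$. This does not change the law of the record. Write $y=Y_\rho$ and $r=r_\rho$; we may assume $y\in O$. Let $\sigma$ be the first $t<r$ such that $Y_{\rho+t}=\partial$, or the clock rings and the test passes at date $\rho+t$. Put $\sigma=r$ if there is no such $t$. Then $\sigma$ is a stopping time as in Lemma \ref{lem:replay} for the chain started at date $\rho$.

On $\{\rho\le\hat\tau<\rho+r\}$ we have $\hat\tau=\rho+\sigma$, and \eqref{pass} applies with index $r-\sigma$. On $\{\hat\tau\ge\rho+r\}$ we have $\sigma=r$; there we use $u\le G=Q^0G$ and the supermartingale property of $\beta^tG(Y_t)$ after $\rho+r$. Together, these bound the conditional expectation of $\beta^{\hat\tau-\rho}u(Y_{\hat\tau})1_{\{\hat\tau\ge\rho\}}$ by that of
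\[
\beta^\sigma\big(Q^{r-\sigma}G+\eps G+|e^u_{r-\sigma}|+\eps|e^G_{r-\sigma}|\big)(Y_{\rho+\sigma}).
\]
The process $\beta^tQ^{r-t}G(Y_{\rho+t})$, $t\le r$, is a martingale. By Lemma \ref{lem:replay}, the last expression has conditional expectation at most
\[
Q^rG(y)+\eps G(y)+\tfrac98\sqrt{\tfrac23}\,\eps G(y).
\]
Now $r_\rho$ is uniform and independent of $(\rho,Y_\rho)$. Averaging with \eqref{truncation} gives at most $2\eps G(y)$, and $G(y)\le2\phi(y)$ by the definition of $\rho$. These alarms therefore contribute at most $4\eps\,\E[\beta^\rho\phi(Y_\rho)]\le4\eps\phi(x)$. \qed

\subsection{Proof of Corollary \ref{cor:levy}}
Take as shocks the paths of increments over periods of length $\Delta$. Put $f(y,z):=y+z(\Delta)$ if the path $y+z$ stays at a positive distance from the complement of $O$, and $f(y,z):=\partial$ otherwise. By quasi-left-continuity, the discrete violation date is $\lceil\theta/\Delta\rceil$ almost surely. Consider \eqref{discrete} with $\beta=e^{-q\Delta}$, weight $\gamma\Delta$ and $N=\lfloor T_0/(7\Delta)\rfloor$. Denote its cost, its value and the quantity \eqref{eps} by $U_\Delta$, $\phi_\Delta$ and $\eps_\Delta$. Then $\eps_\Delta\to\eps$, so Theorem \ref{thm:alarm} applies for small $\Delta$. Let $\hat\tau_\Delta$ be $\Delta$ times the resulting alarm.

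Write $\underline s:=\Delta\lfloor s/\Delta\rfloor$. For every random date $j$,
\[
|U_\Delta(j)-U(j\Delta)|\le q\Delta+\gamma\,\E\int_0^\infty\Big|e^{-q\underline s}h(X_{\underline s})1_{\{\underline s<\theta\}}-e^{-qs}h(X_s)1_{\{s<\theta\}}\Big|\,\diff s .
\]
The right-hand side does not depend on $j$, and it tends to zero by dominated convergence.

Given a stopping time $\tau$, let $j:=\lfloor\tau/\Delta\rfloor+1$. The regret of $j\Delta$ is at most that of $\tau$, and $1_{\{j\Delta\ge\theta\}}\to1_{\{\tau\ge\theta\}}$ as $\Delta\downarrow0$. Hence $\limsup\phi_\Delta(x)\le U(\tau)$ for every $\tau$, that is, $\limsup\phi_\Delta(x)\le\phi(x)$. Therefore
\[
\limsup_{\Delta\downarrow0}U(\hat\tau_\Delta)\le\limsup_{\Delta\downarrow0}\,(1+80\bar h\eps_\Delta)\phi_\Delta(x)\le(1+80\bar h\eps)\phi(x).\qed
\]

\end{document}
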